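# The Iteration Complexity of Zeroth-order Deterministic Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Deterministic Policy Gradient (ZDPG) trades iterations for rollouts. With $N$ rollouts per iteration, its best stated guarantee is $O(\varepsilon^{-4})$ iterations to reach gradient norm $\varepsilon$. We determine how far any algorithm can push this trade under the same assumptions. With a gradient-Lipschitz $Q$-function, $p$-dimensional actions and discount $\gamma$, the optimal number of iterations is
$$\varepsilon^{-2}\exp\Big(-(2+o(1))\sqrt{\log(1/\gamma)\log N/p}\Big)$$
when $\log(1/\varepsilon)\ll\log N\ll\log^2(1/\varepsilon)$. For sufficiently large polynomial batches it is $\varepsilon^{-2}\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. For quasi-polynomial batches we find the exact exponent, which reaches zero at $\log N=p\log^2(1/\varepsilon)/(3\log(1/\gamma))$. We obtain the corresponding law, starting from $\varepsilon^{-3/2}$, for Hessian-Lipschitz $Q$-functions. The lower bound allows a known policy class, known deterministic dynamics, exact rewards and resets.

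## 1 Introduction

In reinforcement learning, rollouts can often be run in parallel, while policy updates must be made one after another. The number of updates is therefore a cost in its own right.

Deterministic Policy Gradient [1] optimizes a parameterized map from states to actions. Kumar, Kalogerias, Pappas and Ribeiro [2] removed its critic by estimating the gradient from rollouts with a perturbed initial action. Their method, ZDPG, extends finite-horizon action-space exploration [3] to discounted problems, and its best rates come from using many rollouts per iteration. Later work studies deterministic policies learned through stochastic ones [4], and oracle lower bounds for stochastic policy gradients [5].

For black-box optimization in dimension polynomial in $1/\varepsilon$, parallelism does not help. Even with polynomially many queries per round, $\Omega(\varepsilon^{-2})$ rounds are needed under a Lipschitz gradient, and $\Omega(\varepsilon^{-3/2})$ under a Lipschitz Hessian [6, 7]. In fixed dimension there are few-round algorithms [7, 8, 9] and sequential lower bounds [9, 10, 11]. None of these results settles policy search. There the parameter may have high dimension, but the environment sees it only through $p$ numbers per step, whose influence decays geometrically.

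We give matching bounds for this setting, summarized in Table 1.

- With polynomial batches, the iteration bound $\varepsilon^{-4}$ of [2] can be improved to $\varepsilon^{-2}$, or to $\varepsilon^{-3/2}$ for Hessian-Lipschitz $Q$. No algorithm improves these exponents.
- Both black-box barriers can nevertheless be beaten by more than any power of $\log(1/\varepsilon)$.
- Quasi-polynomial batches lower the exponent along an explicit curve, which ends at a sharp threshold.

**Table 1.** Iterations needed for $\mathbb E\|\nabla J\|^2\le\varepsilon^2$ (the accuracy $\epsilon$ of [2] is $\varepsilon^2$). Here $\Lambda=\log(1/\varepsilon)$, $\lambda=\log(1/\gamma)$, and the parameter dimension satisfies $\Lambda^2\le d\le\varepsilon^{-O(1)}$. The function $w$ is defined in (4).

| Rollouts per iteration | Gradient-Lipschitz $Q$ | Hessian-Lipschitz $Q$ |
|---|---|---|
| ZDPG, one pair [2] | $O(\varepsilon^{-8})$ | $O(\varepsilon^{-6})$ |
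| ZDPG, mini-batch [2] | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ |
| Optimal, $d\varepsilon^{-5}\le N\le\varepsilon^{-O(1)}$ | $\varepsilon^{-2}e^{-\Theta(\sqrt\Lambda)}$ | $\varepsilon^{-3/2}e^{-\Theta(\sqrt\Lambda)}$ |
| Optimal, $\Lambda\ll\log N\ll\Lambda^2$ | $\varepsilon^{-2}e^{-(2+o(1))\sqrt{\lambda\log N/p}}$ | $\varepsilon^{-3/2}e^{-(\sqrt{3/2}+o(1))\sqrt{\lambda\log N/p}}$ |
| Optimal, $\log N=vp\Lambda^2/\lambda$ | $\varepsilon^{-w(v)+o(1)}$ for $0<v<1/3$ | $\varepsilon^{-w(v)+o(1)}$ for $0<v<3/10$ |
| Above the threshold | $O(\Lambda)$ for $v>1/3$ | $O(\Lambda)$ for $v>3/10$ |

The upper bound builds on trajectory reuse [12], kernel importance weights for deterministic policies [13], and the slowly increasing slope threshold of gradient flow trapping [8, 9]. The lower bound borrows the hidden ridge on a backward slope [8, 10], gated chains [6], and periodic tiling [9]. Its main addition is a hierarchy of reusable gates whose widths follow the discount.

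## 2 Deterministic Policy Search with Parallel Rollouts

Consider a Markov decision process (MDP) with compact Euclidean state space $\mathcal S$, actions in $\mathbb R^p$, an arbitrary transition kernel, reward $R(s,a)$, initial distribution $\rho^0$ and discount $\gamma\in(0,1)$. A deterministic policy $\pi_\theta$, $\theta\in\mathbb R^d$, has action-value function $Q^{\pi_\theta}$ and return
$$J(\theta)=\mathbb E_{s\sim\rho^0}\,Q^{\pi_\theta}(s,\pi_\theta(s)).$$
Fix $\beta\in\{2,3\}$. We use the hypotheses of [2, Theorem 2], with $\beta=3$ denoting the Hessian-Lipschitz case.

**Assumption 1 (Policy Jacobian).** $\|\nabla_\theta\pi_\theta(s)\|\le B_\Theta$ for all $\theta,s$.

**Assumption 2 (Rewards).** $|R|\le U_R$. Hence $|Q^{\pi_\theta}|\le\mathcal Q:=U_R/(1-\gamma)$.

**Assumption 3 (Action smoothness).** For all $\theta,s$, the function $Q^{\pi_\theta}(s,\cdot)$ and its derivatives of order at most $\beta-1$ are $L$-Lipschitz.

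**Assumption 4 (Return).** $J$ is $G_J$-Lipschitz and $\nabla J$ is $L_J$-Lipschitz.

An algorithm knows the policy class and these constants. In each *iteration* it launches at most $N$ rollouts. A rollout starts from $\rho^0$ or from any chosen state, runs for any finite time, and observes its states and rewards. Its actions may depend on its own history, on earlier iterations and on random bits. Computation is free. One ZDPG update fits in two such iterations, one to draw a state and one to branch from it.

Let $T^*(\varepsilon,N,d)$ be the least number of iterations with which some algorithm guarantees $\mathbb E\|\nabla J(\hat\theta)\|^2\le\varepsilon^2$ under Assumptions 1–4. We write
$$\Lambda=\log(1/\varepsilon),\qquad\lambda=\log(1/\gamma),\qquad\kappa=\beta/(\beta-1).$$
Throughout, $p$, $\gamma$ and the positive constants in the assumptions are fixed, and $\varepsilon$ is sufficiently small. Constants $c,C$ and $O(\cdot)$ may depend on fixed quantities, but not on $\varepsilon,N,d$. Proofs are in the supplementary material.

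## 3 Zeroth-order Value Estimates and Multiscale Search

We first show how one batch evaluates every policy in a ball. Fix a center $\theta$, a radius $r$ and a tolerance $\eta\in(0,\mathcal Q]$. Set
$$H=\Big\lceil\lambda^{-1}\log\frac{32\mathcal Q}{\eta}\Big\rceil,\qquad \mu_t=\Big(\frac{\eta\gamma^{-t}}{64Lp^{3/2}H}\Big)^{1/\beta}.$$
Start from $\rho^0$. At each time $t<H$, independently draw
$$(e_t,\bar\mu_t)=\begin{cases}(-1,\ \mu_t)&\text{with probability }1/(H+2),\\ (+1,\ \mu_t/\sqrt{H+1})&\text{otherwise.}\end{cases}$$
Play $a_t$ uniformly from the cube with center $\pi_\theta(s_t)$ and half-width $\bar\mu_t+B_\Theta r$. For $\|\theta'-\theta\|\le r$, define
$$W_t=e_t\Big(1+\frac2H\Big)\Big(1+\frac{B_\Theta r}{\bar\mu_t}\Big)^p\mathbf 1\{\|a_t-\pi_{\theta'}(s_t)\|_\infty\le\bar\mu_t\},$$
$$Z(\theta')=\sum_{t<H}\gamma^tW_0\cdots W_t\,R(s_t,a_t).$$
The rare negative weights perform Richardson extrapolation. They cancel the quadratic bias without compounding over the horizon.

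**Lemma 1.** *Under Assumptions 1–3, $|\mathbb EZ(\theta')-J(\theta')|\le\eta/2$ and $\mathbb EZ(\theta')^2\le64\mathcal Q^2M$, where*
$$M=\prod_{t<H}\big(1+B_\Theta r\sqrt{H+1}/\mu_t\big)^p.$$

For i.i.d. samples of variance at most $\sigma^2$, where $\sigma\ge\eta$, the median-of-means estimator has error at most $\eta/2$ with probability $1-\delta$ once $N\ge C\sigma^2\eta^{-2}\log(2/\delta)$ [14]. Applied to $Z(\theta')$, it gives an estimate with
$$\Pr\{|\hat J(\theta')-J(\theta')|>\eta\}\le\delta\quad\text{whenever}\quad N\ge CM\eta^{-2}\log(2/\delta).\tag{1}$$

Let $i_*=\lceil\log_2(4L_J/\varepsilon^2)\rceil$ and
$$r_i=2^{-i}/\varepsilon,\qquad\alpha_i=\tfrac\varepsilon8(1+i/i_*),\qquad\eta_i=2^{-i}/(48i_*).$$

**Algorithm 1 (Multiscale policy search).** Take an initial $\theta$ and a set of scales $I\subseteq\{0,\dots,i_*\}$ containing $i_*$. For each $i\in I$, in increasing order:

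1. Collect $N$ fresh rollouts as above, with center $\theta$, radius $r_i$ and tolerance $\eta_i$.
2. Let $\theta'$ maximize $\hat J$ over a maximal $(\eta_i/G_J)$-separated subset of the ball $B(\theta,r_i)$ that contains $\theta$.
3. If $\hat J(\theta')-\hat J(\theta)\ge\alpha_ir_i+2\eta_i$, set $\theta\leftarrow\theta'$ and return to step 1. Otherwise pass to the next scale.

Output the final $\theta$. The algorithm needs no resets, and its rollouts have length $O(\Lambda)$.

## 4 Convergence Analysis

The following count motivates the rate. At slope $\varepsilon$, a gain of $e^{-Y}$ takes a step of length $e^{\Lambda-Y}$. The action at time $t$ matters only if $\gamma^t\ge e^{-Y}$, and then only at resolution $(e^{-Y}\gamma^{-t})^{1/\beta}$. So about $\exp(p\Phi(Y)/\lambda)$ distinguishable action sequences lie within one step, where
$$A(Y)=\Lambda-Y/\kappa,\qquad\Phi(Y)=\int_0^Y\big(A(Y)-\tau/\beta\big)_+\,d\tau.\tag{2}$$
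Integration gives $\Phi(Y)=\Lambda^2\varphi(Y/\Lambda)$, with
$$\varphi(y)=\begin{cases}y-(1-\frac1{2\beta})y^2,&0\le y\le1,\\ \frac\beta2(1-y/\kappa)_+^2,&y\ge1.\end{cases}\tag{3}$$
The maximum of $\varphi$ is $v_*=\beta/(4\beta-2)$, which is $1/3$ or $3/10$. For $0\le v<v_*$, the set $\{\varphi>v\}$ is an interval $(y_-(v),y_+(v))$, where
$$y_-(v)=2v_*\big(1-\sqrt{1-v/v_*}\big),\qquad y_+(v)=\begin{cases}\kappa\big(1-\sqrt{2v/\beta}\big),&v\le\frac1{2\beta},\\ 2v_*\big(1+\sqrt{1-v/v_*}\big),&v\ge\frac1{2\beta}.\end{cases}$$
This interval consists of the scales that one batch cannot cover. Its length
$$w(v)=y_+(v)-y_-(v)\tag{4}$$
will be the iteration exponent. Fix constants $0<v_0<v_*<v_1$, and write $Y_\pm=\Lambda y_\pm(v)$.

**Lemma 2.** *For $v\in[0,v_0]$ and $Y\ge0$,*
$$|\Phi(Y)-v\Lambda^2|\ge c\,A(Y)_+\operatorname{dist}(Y,\{Y_-,Y_+\}).$$

**Theorem 1 (Upper bound).** *Let $N\ge d\varepsilon^{-5}$ and $v=\lambda\log(N\varepsilon^4/d)/(p\Lambda^2)$. If $v\le v_0$, then $T^*\le\Lambda^C\varepsilon^{-w(v)}$. If $v\ge v_1$, then $T^*\le C\Lambda$. Algorithm 1 attains both bounds.*

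**Theorem 2 (Lower bound).** *Let $d\ge\Lambda^2$, $N\ge1$ and $v=\lambda\log N/(p\Lambda^2)\le v_0$. Then*
$$T^*\ge\varepsilon^{-w(v)}e^{-C\sqrt\Lambda}.$$
*This holds for a family of MDPs that share one smooth policy class and one deterministic transition map, and differ only in their rewards.*

If $d\le\varepsilon^{-O(1)}$, the two values of $v$ differ by $O(1/\Lambda)$. The formulas show that $w$ is $1/2$-Hölder, so the bounds match.

**Corollary 1.** *Let $\Lambda^2\le d\le\varepsilon^{-O(1)}$, $N\ge d\varepsilon^{-5}$ and $v=\lambda\log N/(p\Lambda^2)\le v_0$. Then*
$$\boxed{\ \log T^*(\varepsilon,N,d)=w(v)\log(1/\varepsilon)+O\big(\sqrt{\log(1/\varepsilon)}\big).\ }$$

Table 1 follows from the expansion $w(v)=\kappa-\kappa\sqrt{2v/\beta}-O(v)$. For the upper bound with polynomial $N$, apply Theorem 1 directly, where $v\ge\lambda/(p\Lambda)$. The exponent $3/2$ requires no Hessian assumption on $J$ or on the policy.

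## 5 A Hard Family of MDPs

We build a function that slopes backward in one coordinate, the *clock*, except on a hidden ridge. Staying on the ridge requires a sequence of secret keys, and knowing one key exposes a slope toward the next. A narrow smooth gate can carry only a small height. Height is therefore passed periodically to wider gates, whose keys change less often.

### 5.1 Scales and keys

Let $v$ be as in Theorem 2, and let $C_0$ be a large constant. Put $K=10\lceil e^{\sqrt\Lambda}\rceil$ and $\bar\varepsilon=K\varepsilon$. Define periods $P_j=P_0K^j$ by
$$\bar\varepsilon P_0=e^{-Y_++C_0\sqrt\Lambda},$$
and let $n$ be the largest integer with $\bar\varepsilon P_n\le e^{-Y_--C_0\sqrt\Lambda}$. Then
$$2\le n\le2\sqrt\Lambda,\qquad K^n\le\varepsilon^{-2},\qquad(K/5)^n\ge\varepsilon^{-w(v)}e^{-C\sqrt\Lambda}.\tag{5}$$
For each *level* $0\le j<n$, set
$$\delta_j=\bar\varepsilon P_{j+1}\le1,\qquad\ell_j=P_j/K,\qquad\omega_{j,t}=(\delta_j\gamma^{-t})^{1/\beta}.$$
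Let $H_j=O(\Lambda)$ count the integers $t\ge1$ with $\omega_{j,t}\le\min\{1,\ell_j/4\}$.

**Lemma 3.** *If $C_0$ is large enough, then $\prod_{t=1}^{H_j}(4\omega_{j,t}/\ell_j)^p\le\varepsilon^5/N$ for every level $j$.*

In particular $H_j\ge1$, so $P_j$, $\ell_j$ and every $\omega_{j,t}$ are at least $\delta_j^{1/\beta}$.

Each level has two *registers*, each consisting of $H_j$ blocks of $p$ coordinates. A coordinate $i$ in block $t$ has width $\omega_i=\omega_{j,t}$. Together with the clock $x_0$, the registers form a vector $x\in\mathbb R^D$, where $D=O(\Lambda^{3/2})$.

A *key* is a pair $k=(j,m)$ with $m\in\mathbb Z$. It has birth time $z_k=mP_j$ and uses register $m\bmod2$ of level $j$. Its secret $u_k$ is uniform on $[-\ell_j,\ell_j]^{pH_j}$, independently of the other secrets.

Fix a smooth even function $b$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. With $i$ ranging over the register of $k$, define two *gates* and a *guide*:
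$$g_k=\prod_ib\Big(\frac{x_i-u_{k,i}}{\omega_i}\Big),\qquad\tilde g_k=\prod_ib\Big(\frac{x_i-u_{k,i}}{2\omega_i}\Big),$$
$$h_k=\sum_ih_{k,i},\qquad h_{k,i}=\int_{|x_i-u_{k,i}|}^\infty\big(1-b(2t/\omega_i)\big)\,b\big(t/(3\ell_j)\big)\,dt.$$
Thus $g_k>0$ implies $\tilde g_k=1$. Also $0\le h_{k,i}\le6\ell_j$, and $h_{k,i}$ has slope $1$ toward $u_{k,i}$ at distances in $[\omega_i,3\ell_j]$.

### 5.2 The ridge

Fix a smooth nondecreasing $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[0.1,\infty)$. For $z\in\mathbb R$ and $k=(j,m)$, put $\tau_k=z/P_j-m$ and
$$\chi_k=\sigma(\tau_k)-\sigma(\tau_k-1),\qquad\psi_k=\sigma(\tau_k+0.1)-\sigma(\tau_k-1.1).$$
The $\chi_k$ of one level form a partition of unity, and $\psi_k=1$ on the support of $\chi_k$. At each $z$, at most one key per register has $\psi_k\ne0$.

Set $S_0=z$ and $S_n=0$. For $0<j<n$, define the smooth staircase
$$S_j(z)=P_j\big(m+\sigma(z/P_j-m-0.1)\big),\qquad m=\lfloor z/P_j\rfloor.$$
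Let $B_j=S_j-S_{j+1}+3P_{j+1}$. Since $|S_j-z|\le P_j$ for $j<n$, we have $0\le B_j\le6P_{j+1}$ when $|z|\le2P_n$. Also let
$$\bar g_j=\sum_m\chi_{(j,m)}g_{(j,m)},\qquad\bar h_j=\sum_m\psi_{(j,m)}h_{(j,m)},\qquad\bar h_n=0.$$

For $k=(j,m)$, write $k\to k'$ in the following cases:

- $k'=(j,m)$ or $k'=(j,m-1)$;
- $j=0$ and $k'=(0,m+1)$;
- $k'$ has level $j-1$ and $|z_{k'}-z_k|\le0.3P_j$.

Define, as a function of $z$ and the registers,
$$\bar F=-2z+\sum_{j<n}\bar g_j\,(4B_j+\bar h_{j+1})+\sum_{k\to k'}\psi_k\tilde g_k\,\psi_{k'}h_{k'}+\sum_{m\le0}\psi_{(0,m)}h_{(0,m)}.\tag{6}$$
Finally, let $\ell(0)=P_n$, and let $\ell(i)=\ell_j$ for coordinates of level $j$. Put
$$\Gamma_i(t)=2\int_0^{|t|}\big(1-b(s/\ell(i))\big)ds,\qquad z=\int_0^{x_0}b(t/P_n)\,dt,\qquad F(x)=\bar F-\sum_{i=0}^{D-1}\Gamma_i(x_i).$$
Since $|z|\le2P_n$, only keys with $|z_k|\le3P_n$ affect $F$. We discard the others, which leaves $O(\varepsilon^{-2})$ keys.

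**Lemma 4.** *If $\|\nabla F(x)\|_\infty<1$, then $g_{(0,m)}(x)=1$ for some $K^n\le m\le2K^n$.*

### 5.3 From the ridge to a return

A return must be bounded, so we tile space with copies of $F$ and $-F$. Let $f=F+\sum_i\Gamma_0(x_i)$. Then $|f|\le CDP_n$, and $\partial_if=0$ when $|x_i|\ge2P_n$.

Put $X=\Lambda^2/\bar\varepsilon$. Write $\vartheta\in\mathbb R^{2D}$ as $10X\nu+\xi$, with $\nu\in\mathbb Z^{2D}$ and $\|\xi\|_\infty\le5X$. For each tile $\nu$, fix an ordered set $I_\nu$ of $D$ indices on which $(-1)^{\nu_i}$ has a common value $\varsigma_\nu$. Define
$$\Psi(\vartheta)=\sum_i(-1)^{\nu_i}\big(\Gamma_0(5X)-\Gamma_0(\xi_i)\big),$$
$$\varsigma(\vartheta)=\varsigma_\nu\prod_ib(\xi_i/X),\qquad x(\vartheta)=\xi_{I_\nu}\prod_ib\big(\xi_i/(2X)\big).$$
These maps do not depend on the secrets. They are smooth, because the affine pieces of $\Psi$ agree across tile boundaries and the other two maps vanish near those boundaries. Set
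$$\tilde J(\vartheta)=\Psi(\vartheta)+\varsigma(\vartheta)f(x(\vartheta)).$$

**Lemma 5.** *If $\|\nabla\tilde J(\vartheta)\|_\infty<1$, then $\|\nabla F(x(\vartheta))\|_\infty<1$.*

Expand $f$ into *elementary terms*. Each is a product of a function of the clock, at most one gate, and at most one single-coordinate factor $h_{k',i}$ or $(\Gamma_0-\Gamma_i)(x_i)$. Group the terms by the register $\mathsf r$ of their gate (empty if there is none) and by the coordinate $i$ (zero if there is none). This gives
$$f(x)=\sum_{\mathsf r,i}f_{\mathsf r,i}(x_0,x_i,x_{\mathsf r}).$$
We treat the argument of the single-coordinate factor as a separate variable $x'$. Each summand reads only one register, so it fits into a short trajectory.

**The MDP.** The initial state selects uniformly among $n_b=(2n+1)D+1$ branches.

In branch $(\mathsf r,i)$, the first coordinates of $a_0,a_1,a_2$ are read as $\varsigma,x_0,x'$. Action $a_{2+t}$ is read as block $t$ of $x_{\mathsf r}$. If the register has $H_{\mathsf r}$ blocks, the only reward is paid at time $2+H_{\mathsf r}$ and equals
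$$K^{-1/4}\gamma^{-2-H_{\mathsf r}}\,\varsigma\,b(\varsigma)\,\bar\varepsilon f_{\mathsf r,i}(x_0,x',x_{\mathsf r}).\tag{7}$$
The remaining branch pays $K^{-1/4}\Lambda^4a\,b(a)$ at time zero, where $a$ is the first coordinate of $a_0$. After its reward, every branch enters an absorbing state with zero reward.

The state stores the branch, the time, and past actions clipped coordinatewise to $[-X,X]$. Clipping does not alter (7), and it makes $\mathcal S$ compact.

**The policy.** Let $\vartheta=K^{-1/4}(\theta_1,\dots,\theta_{2D})$, which is possible because $2D\le\Lambda^2\le d$. In branch $(\mathsf r,i)$ the policy plays $\varsigma(\vartheta)$, $x_0(\vartheta)$, $x_i(\vartheta)$, and then the blocks of $x_{\mathsf r}(\vartheta)$. In the remaining branch it plays $\bar\varepsilon\Psi(\vartheta)/\Lambda^4\in[-1,1]$. All unused action coordinates are zero. Therefore
$$J(\theta)=\frac{K^{-1/4}\bar\varepsilon}{n_b}\tilde J(\vartheta),\qquad\|\nabla J(\theta)\|=\frac{\sqrt K\,\varepsilon}{n_b}\|\nabla\tilde J(\vartheta)\|.\tag{8}$$

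**Lemma 6.** *For every choice of secrets, this MDP and policy satisfy Assumptions 1–4.*

## 6 Conclusions and Future Work

We determined the optimal tradeoff between iterations and large batches under the assumptions of ZDPG, up to a factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$. To leading order, the batch size, discount and action dimension enter only through $\log(1/\gamma)\log N/p$.

For polynomial $N$, we have determined the order $\sqrt\Lambda$ of the logarithm of the speedup, but not its constant. We also do not match the lower bound for $N<d\varepsilon^{-5}$. Finally, Algorithm 1 searches a net of size exponential in $d$, so whether an efficient method achieves the same speedup remains open.

# Supplementary Material

## A Proof of Lemma 1

Let $a'=\pi_{\theta'}(s_t)$, and let $U$ be uniform on $[-1,1]^p$. By Assumption 1, the cube in the indicator of $W_t$ lies inside the sampling cube. Conditionally on the history up to $s_t$, every continuous function $q$ therefore satisfies
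$$\mathbb E[W_tq(a_t)]=\frac{H+1}H\,\mathbb Eq\Big(a'+\frac{\mu_tU}{\sqrt{H+1}}\Big)-\frac1H\,\mathbb Eq(a'+\mu_tU).$$
The right side equals $q(a')$ for polynomials of degree at most two, and its total absolute weight is at most $3$. For $q=Q^{\pi_{\theta'}}(s_t,\cdot)$, Taylor's theorem shows that it differs from $q(a')$ by at most $2Lp^{3/2}\mu_t^\beta$.

Under the same conditioning,
$$\mathbb E|W_t|=1+2/H,\qquad\mathbb EW_t^2\le(1+2/H)^2\big(1+B_\Theta r\sqrt{H+1}/\mu_t\big)^p.$$
Hence $\Pi_t=W_0\cdots W_{t-1}$ satisfies $\mathbb E|\Pi_t|\le e^2<8$ and $\mathbb E\Pi_t^2\le64M$ for $t\le H$. Minkowski's inequality gives the second-moment bound.

Let $V$ be the value function of $\pi_{\theta'}$. Telescoping gives
$$Z+\gamma^H\Pi_HV(s_H)-V(s_0)=\sum_{t<H}\gamma^t\Pi_t\Big[W_t\big(R(s_t,a_t)+\gamma V(s_{t+1})\big)-V(s_t)\Big].$$
The conditional mean of each bracket is the Taylor error bounded above. Thus
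$$|\mathbb EZ-J(\theta')|\le8\gamma^H\mathcal Q+16Lp^{3/2}\sum_{t<H}\gamma^t\mu_t^\beta\le\eta/4+\eta/4.\qquad\square$$

## B Proof of Lemma 2

By scaling, it suffices to bound $|\varphi(y)-v|$ for $y\le\kappa$. Fix $\bar v\in(v_0,v_*)$.

On each of $[0,y_-(\bar v)]$ and $[y_+(\bar v),\kappa]$, formula (3) shows that $\varphi$ is monotone with $|\varphi'(t)|\ge c(1-t/\kappa)$. Each interval contains one of the points $y_\pm(v)$. The function $1-t/\kappa$ is affine and nonnegative there, so integrating from that point to $y$ gives
$$|\varphi(y)-v|\ge\tfrac c2(1-y/\kappa)\,|y-y_\pm(v)|.$$
Between the two intervals, $\varphi-v\ge\bar v-v_0$, while $(1-y/\kappa)|y-y_\pm(v)|\le\kappa$. Decreasing $c$ completes the proof. $\square$

## C Proof of Theorem 1

Put $Y_i=i\log2$. If $v\ge v_1$, use all scales. If $v\le v_0$, let $I$ contain those $i\le i_*$ with
$$Y_i\le Y_--C_1\log\Lambda\quad\text{or}\quad Y_i\ge Y_++C_1\log\Lambda,$$
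for a large constant $C_1$. Since $v\Lambda^2\ge\lambda\Lambda/p$, we have $Y_+\le2\Lambda-c\sqrt\Lambda$. As $Y_{i_*}=2\Lambda+O(1)$, it follows that $i_*\in I$.

**The batches are large enough.** Fix $i\in I$, and write $Y=Y_i$ and $A=A(Y)$. Then $H=Y/\lambda+O(\log\Lambda)$ and
$$B_\Theta r_i\sqrt{H+1}/\mu_t\le\Lambda^2e^{A-\lambda t/\beta}.$$
Using $\log(1+e^s)\le s_++e^{-|s|}$, we obtain
$$\log M\le p\sum_{t<H}(A+2\log\Lambda-\lambda t/\beta)_++O(1).$$
The sum has $O(A_++\log\Lambda)$ nonzero terms, each of size $O(A_++\log\Lambda)$. Remove the shift $2\log\Lambda$, the term $t=0$, and the $O(\log\Lambda)$ terms with $t>Y/\lambda$. What remains is at most $\Phi(Y)/\lambda$, by comparison with the integral (2). Hence
$$\log M\le p\Phi(Y)/\lambda+C(A_++\log\Lambda)\log\Lambda.$$

The net has $\exp(O(d\Lambda))$ points, and $\eta_i^{-2}\le C\Lambda^2\varepsilon^{-4}$. By (1), all estimates in one iteration are $\eta_i$-accurate with probability at least $1-\varepsilon^6$, provided that
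$$\Phi(Y)+C_2(A_++\log\Lambda)\log\Lambda\le v\Lambda^2,\tag{9}$$
where $C_2$ does not depend on $C_1$.

If $v\ge v_1$, then (9) follows from $\Phi\le v_*\Lambda^2$. Suppose $v\le v_0$. When $A\le\log\Lambda$, the left side of (9) is $O(\log^2\Lambda)$, because $\Phi\le\beta A_+^2/2$, and the right side is at least $\lambda\Lambda/p$. When $A>\log\Lambda$, Lemma 2 gives $v\Lambda^2-\Phi(Y)\ge cC_1A\log\Lambda$. So (9) holds if $C_1\ge2C_2/c$.

**Counting iterations.** Suppose all estimates are accurate. An accepted move at scale $i$ increases $J$ by at least $\alpha_ir_i$. A rejection at $\theta$ certifies
$$\sup_{B(\theta,r_i)}J\le J(\theta)+\alpha_ir_i+5\eta_i<J(\theta)+\alpha_{i+1}r_i.\tag{10}$$
Let $i'$ be the next scale used. If $2^{i'-i}$ moves were accepted there, the iterate would remain in $B(\theta,r_i)$ and gain at least $\alpha_{i'}r_i$, contradicting (10). So scale $i'$ takes at most $2^{i'-i}$ iterations. The first scale used, say $i$, takes at most $1+2\mathcal Q/(\alpha_ir_i)=O(e^{Y_i})$.

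If all scales are used, the total is $O(\Lambda)$. Otherwise $I$ omits one interval, and the total is at most
$$O(\Lambda)+C\exp(Y_+-Y_-+2C_1\log\Lambda)\le\Lambda^C\varepsilon^{-w(v)}.$$
This includes the case $0\notin I$, in which $Y_-<C_1\log\Lambda$. We stop the algorithm if it reaches this bound, which is below $\varepsilon^{-3}$. The probability that any estimate is inaccurate is then at most $\varepsilon^3$.

**Stationarity.** At the last scale, $r_{i_*}\le\varepsilon/(4L_J)$. Applying (10) in the gradient direction gives
$$\|\nabla J(\theta)\|\le\alpha_{i_*+1}+L_Jr_{i_*}/2\le\varepsilon/2.$$
Therefore $\mathbb E\|\nabla J(\hat\theta)\|^2\le\varepsilon^2/4+G_J^2\varepsilon^3\le\varepsilon^2$. $\square$

## D Proof of Lemma 3

Let $Y=\log(1/\delta_j)$ and $A=A(Y)$. By construction,
$$Y_-+C_0\sqrt\Lambda\le Y\le Y_+-C_0\sqrt\Lambda.$$
Since $Y_+\le\kappa\Lambda$, this gives $A\ge C_0\sqrt\Lambda/\kappa$.

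We have $\ell_j=e^{\Lambda-Y}/K^3$, and $\omega_{j,t}\le1$ exactly when $t\le Y/\lambda$. The negative logarithm of the product in the lemma is therefore
$$p\sum_{1\le t\le Y/\lambda}\big(A-\lambda t/\beta-\log(4K^3)\big)_+.$$
Without the shift $\log(4K^3)=O(\sqrt\Lambda)$, the sum is at least $\Phi(Y)/\lambda-A$ and has at most $\beta A/\lambda$ positive terms. By Lemma 2, the displayed quantity is at least
$$\frac p\lambda\Phi(Y)-CA\sqrt\Lambda\ \ge\ \log N+\Big(\frac{cpC_0}\lambda-C\Big)A\sqrt\Lambda.$$
Here $c$ and $C$ do not depend on $C_0$. For large $C_0$, the right side is at least $\log N+5\Lambda$. $\square$

## E Proof of Lemma 4

Fix $x$ with $\|\nabla F(x)\|_\infty<1$. Call $k$ *live* if $\tau_k\in[0,1.1]$, so that $\psi_k=1$. Call it *open* if it is live and $g_k>0$. Each level has one or two live keys. A level is *full* if all its live keys are open.

**Step 1: if $k$ is live and the coefficient of $h_k$ in (6) is at least $1$, then $g_k=1$.**

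Suppose $|x_i-u_{k,i}|>\omega_i$ for a coordinate in its register, and differentiate $F$ in the direction from $x_i$ to $u_{k,i}$. At this value of $z$, no other key of that register contributes. Apart from $-2z$, expression (6) is a polynomial with nonnegative coefficients in nonnegative gates and guides. Each of $g_k,\tilde g_k,h_k$ is nondecreasing in the chosen direction. So is $-\Gamma_i$, because $|u_{k,i}|\le\ell_j$. All contributions are thus nonnegative.

If $|x_i|\ge2\ell_j$, then $-\Gamma_i$ contributes $2$. Otherwise $|x_i-u_{k,i}|\le3\ell_j$, and the guide contributes at least $1$. Either case contradicts the gradient bound.

**Step 2: consequences.**

An open key has $\psi_k\tilde g_k=1$. By Step 1, it forces $g_{k'}=1$ for every live $k'$ with $k\to k'$, including itself. This gives three facts.

(a) Level $0$ is either full or has no open key.

(b) At every level, $\partial_z\bar g_j\le0$, with equality if the level is full. Indeed, this derivative vanishes when there is one live key. With two, it equals $\chi_{(j,m)}'\,(g_{(j,m)}-g_{(j,m-1)})$, where $\chi_{(j,m)}'\ge0$, and an open younger key opens the older one.

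(c) A full level has $\bar g_j=1$. Step 1, applied to $\bar g_j\bar h_{j+1}$, then makes the next level full.

**Step 3: the slope in $z$.**

Summation by parts gives
$$\partial_z\bar F=-2+4\bar g_0+4\sum_{j=1}^{n-1}(\bar g_j-\bar g_{j-1})S_j'+\sum_{j<n}(\partial_z\bar g_j)(4B_j+\bar h_{j+1})+\mathcal E,\tag{11}$$
where $\mathcal E$ collects the terms in which some $\psi_k$ is differentiated. Only $O(n)$ of these are nonzero. In each, a factor $O(1/P_j)$ multiplies a guide of level at most $j$, which is at most $6DP_j/K$. Hence $|\mathcal E|\le CnD/K\le1$.

If level $0$ is full, every level is full, and (11) gives $\partial_z\bar F\ge1$.

Otherwise $\bar g_0=0$, and the second sum in (11) is nonpositive by (b). For the first sum, suppose $S_j'>0$. Then level $j$ has a single live key $k$, with $\tau_k\in(0.1,0.2)$. If $k$ is not open, then $\bar g_j=0$. If it is open, every live key $k'$ of level $j-1$ has $z_{k'}\in[z-1.1P_{j-1},z]$, so $k\to k'$ and $\bar g_{j-1}=1$. In both cases $\bar g_j\le\bar g_{j-1}$. Thus $\partial_z\bar F\le-1$.

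**Step 4: the clock.**

With $b_0=b(x_0/P_n)$,
$$\partial_{x_0}F=b_0\,\partial_z\bar F-2(1-b_0)\operatorname{sign}(x_0).$$
If $x_0\le0$, all live keys of level $0$ have $m\le0$. The last sum in (6) and Step 1 make that level full, so $\partial_{x_0}F\ge1$. If $0<x_0\le P_n$, then $b_0=1$ and $|\partial_{x_0}F|\ge1$. If $x_0>P_n$ and level $0$ is not full, then $\partial_{x_0}F\le-1$.

The only remaining possibility is that $x_0>P_n$ and level $0$ is full. Then $P_n\le z\le2P_n$, and $m=\lfloor z/P_0\rfloor$ proves the lemma. $\square$

## F Proof of Lemma 5

On a tile, $\tilde J=\Psi+\varsigma f(\xi_{I_\nu})$, because $x(\vartheta)=\xi_{I_\nu}$ wherever $\varsigma\ne0$. Recall that $X\ge\Lambda^2P_n$.

Suppose some $|\xi_i|\ge X$. Then $|\partial_i\Psi|=2$, the derivative of $f(\xi_{I_\nu})$ in $\xi_i$ vanishes, and
$$|f\,\partial_i\varsigma|\le CDP_n/X\le CD/\Lambda^2\le1.$$
So $|\partial_i\tilde J|\ge1$, contrary to the hypothesis.

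Hence $\|\xi\|_\infty<X$. There $\varsigma=\varsigma_\nu$, and the gradient of $\tilde J$ in the coordinates $I_\nu$ is $\varsigma_\nu\nabla F(x(\vartheta))$. $\square$

## G Proof of Lemma 6

Near any clock value, each $f_{\mathsf r,i}$ contains $O(1)$ nonzero elementary terms.

Consider a term involving keys, and let $j$ be their lowest level. After multiplication by $\bar\varepsilon$, its size is $O(\delta_j)$. All its periods and widths are at least $\delta_j^{1/\beta}$. Its partial derivatives of order $q\le\beta$ are therefore $O(\delta_j^{1-q/\beta})=O(1)$. Composition with $z(x_0)$ preserves this bound, since $z^{(q)}=O(P_n^{1-q})$.

The terms without keys, after multiplication by $\bar\varepsilon$, are bounded by $O(\bar\varepsilon P_n)=O(1)$. Their derivatives of order $1\le q\le\beta$ are $O(\bar\varepsilon\ell_0^{1-q})=O(1)$, because $\bar\varepsilon\ell_0\le\delta_0\le\min\{1,\ell_0^\beta\}$. We conclude:

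(i) Every partial derivative of $\bar\varepsilon f_{\mathsf r,i}$ of order $0\le q\le\beta$ is $O(1)$.

If $\mathsf r$ has level $j$, then $\bar\varepsilon f_{\mathsf r,i}$ depends on $x_{\mathsf r}$ only through gates with coefficients $O(\delta_j)$. Since $\delta_j=\gamma^t\omega_{j,t}^\beta$ and $\omega_{j,t}\le1$, we also have:

(ii) Every partial derivative of order $0\le q\le\beta$ taken within block $t$ is $O(\delta_j\omega_{j,t}^{-q})=O(\gamma^t)$.

The policy does not depend on past actions. At time $t'$ in branch $(\mathsf r,i)$, the $Q$-function is thus
$$K^{-1/4}\gamma^{-t'}\,\varsigma\,b(\varsigma)\,\bar\varepsilon f_{\mathsf r,i}(x_0,x',x_{\mathsf r}),$$
with earlier arguments fixed by the state and later ones by $\theta$. By (i) for $t'\le2$, and by (ii) for $t'=2+t$, this function and its action derivatives up to order $\beta$ are $O(K^{-1/4})$. At the last step it equals the reward. In the remaining branch the corresponding bound is $O(K^{-1/4}\Lambda^4)$.

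The partial derivatives of orders $1$ to $\beta$ of $\varsigma(\vartheta)$, $x(\vartheta)$ and $\bar\varepsilon\Psi(\vartheta)$ are $O(1)$. Both $D$ and $n_b$ are $\Lambda^{O(1)}$. By (i), (8) and the chain rule, the $\theta$-derivatives of $\pi_\theta$ and $J$ of these orders have norm at most $K^{-1/4}\Lambda^{O(1)}$.

All these bounds tend to zero as $\varepsilon\to0$, uniformly in the secrets. Assumptions 1–4 therefore hold with any prescribed positive constants. $\square$

## H Proof of Theorem 2

**Ranks.** Call a multiple of $P_0$ in $(0,P_n)$ a *checkpoint* if its distance from $P_j\mathbb Z$ exceeds $0.3P_j$ for every $1\le j\le n$. If all $n$ base-$K$ digits of $m$ lie in $[0.4K,0.6K)$, then $mP_0$ is a checkpoint. So there are at least $(K/5)^n$ checkpoints. The *rank* of a key $k$ is the number of checkpoints at or before $z_k$.

Suppose a nonvanishing elementary term contains a gate of $k$ and a guide of $k'$. We claim that
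$$\operatorname{rank}(k')\le\operatorname{rank}(k)+1.\tag{12}$$
This is immediate for arrows within a level. For an arrow from level $j$ to level $j-1$, no checkpoint lies within $0.3P_j$ of $z_k$, so the ranks agree.

The remaining terms come from $\bar g_{j-1}\bar h_j$. There the supports of $\chi_k$ and $\psi_{k'}$ overlap, which implies
$$z_k\ge z_{k'}-0.1P_j-1.1P_{j-1}\ge z_{k'}-0.3P_j.$$
No checkpoint lies within $0.3P_j$ of $z_{k'}$, so the rank does not increase. This proves (12). Guides that appear without a gate have rank zero.

**Rollouts as queries.** The initial distribution, transitions and policy do not depend on the secrets. A rollout receives at most one secret-dependent reward, and is then absorbed. It therefore amounts to at most one evaluation of some $f_{\mathsf r,i}$, at a point determined by earlier iterations and by randomness independent of the secrets.

Say that such a query *hits* $k$ if $\mathsf r$ is the register of $k$ and $\tilde g_k>0$ at the queried point. Say that the output $\hat\theta$ hits $k$ if $\tilde g_k(x(\hat\vartheta))>0$. By Lemma 3, a point independent of $u_k$ hits $k$ with probability at most
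$$\prod_i\frac{8\omega_i}{2\ell_j}\le\frac{\varepsilon^5}N.$$

**One rank per iteration.** Consider any algorithm with $T<(K/5)^n$ iterations. Using the same randomness, define a truncated run as follows. In iteration $t$, delete from the rewards every elementary term whose gate has rank at least $t$.

By (12), the answers in iteration $t$ involve only secrets of rank at most $t$. By induction, the queries in iteration $t$ are independent of every secret of rank at least $t$. Likewise, the output is independent of every secret of rank greater than $T$.

There are $O(\varepsilon^{-2})$ keys, and at most $N\varepsilon^{-2}+1$ queries including the output. By a union bound, the following holds with probability $1-O(\varepsilon)$: for every $t$, no query in iteration $t$ hits a key of rank at least $t$, and the output hits no key of rank greater than $T$. On this event every deleted term is zero, so the true and truncated runs coincide.

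Each key $(0,m)$ with $m\ge K^n$ has rank at least $(K/5)^n>T$. On the same event, Lemmas 4 and 5 therefore give $\|\nabla\tilde J(\hat\vartheta)\|\ge1$. By (8),
$$\|\nabla J(\hat\theta)\|\ge\sqrt K\,\varepsilon/n_b\ge2\varepsilon.$$
Averaging over the secrets, some fixed instance has $\mathbb E\|\nabla J(\hat\theta)\|^2>\varepsilon^2$. That instance is admissible by Lemma 6. Together with (5), this yields
$$T^*\ge(K/5)^n\ge\varepsilon^{-w(v)}e^{-C\sqrt\Lambda}.\qquad\square$$
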